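# Risk of Collision in Reinforced Vehicle Platoons: A Two-Thirds Power Law for the Harm of Added Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much the gap variances of a noisy second-order consensus platoon with $n$ vehicles can grow when links are added to its undirected communication graph or gains are raised. The uniform time-delay may be zero. If it is positive, a fixed stability margin is required. Relative to the largest gap variance before the change, the $N$-th largest after it is $O(n\min\{1,(\chi/N)^{2/3}\})$, where $\chi\le\sqrt{n/6}$ is a normalized total effective resistance. For large even $n$, every $N<n$ and every $1\le r\le\sqrt n$, we construct platoons with $\chi\le r$ that attain the order $n\min\{1,(r/N)^{2/3}\}$. Thus the worst gap can be amplified by order $n$, all gaps at once by order $n^{2/3}$, and no more. With delay, the examples can start arbitrarily close to the known hard limit on risk. Without delay, the largest amplification of the worst gap is $(\frac12+o(1))n$, so the conflict between connectivity and collision risk does not vanish with the delay.

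## I. Introduction

A platoon is safe when the gaps between consecutive vehicles fluctuate little compared with their nominal length. Its communication graph may be upgraded during operation, as new links become available and gains are retuned. One would like to know whether a design that was safe before an upgrade remains safe afterwards.

Somarakis, Ghaedsharaf and Motee [1] expressed the value-at-risk of collision and detachment through the steady-state gap variances. They found that time-delay imposes a hard lower limit on these variances, and that better connectivity can raise the risk. They attribute the second effect to the delay, and remark at the end of [1, Sec. VIII] that without delay stronger connectivity reduces the chance of collision.

We show that connectivity also causes harm through a mechanism that needs no delay, and we find its worst-case size. It acts at any fixed stability margin, and it is triggered by arbitrarily weak links.

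*Related Literature:* Scaling laws for the variances of noisy formations on lattices are given in [2]. The effect of adding particular links on single and cascading collisions is explored in case studies in [3], [4]. For a fixed graph, [5] bounds the entropic value-at-risk through the extreme Laplacian eigenvalues. Without delay, pairwise variances are proportional to squared biharmonic distances [6], [7]. Their sum over all pairs decreases when a link is added; see [8] and the references there. Relations between biharmonic distances and electrical flows, including a bound of $n$ on the squared distance across a link of an unweighted graph, appear in [9]. Harm from extra capacity is commonly named after Braess [10]. We know of no earlier matching bounds for the gap variances of a reinforced platoon.

*Our Contributions:* Section V bounds the whole ordered profile of gap variances after a reinforcement that keeps a fixed stability margin. Section VI shows that, for large even $n$, this bound has the right order in the platoon size, the number of affected gaps, and the normalized resistance in the range $[1,\sqrt n]$. Section VII converts both results into a count of the gaps whose risk can become infinite. Section VIII treats the complete, path and $p$-cycle graphs. Proofs are collected in the appendices.

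Two tools are borrowed. Cutting a potential into level bands is a standard device for elliptic equations with measure data [11]. The graphs of Appendix A are Kron reductions [12].

## II. Preliminaries

We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis and $\mathbf b_i=\mathbf e_{i+1}-\mathbf e_i$ for $1\le i\le n-1$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm j=\sqrt{-1}$.

*Algebraic Graph Theory:* A graph $\mathcal G$ is connected and undirected, with gains $k_{uv}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, orthonormal eigenvectors $\mathbf q_j$, and pseudoinverse $L^\dagger$. Put

$$B_i=\|L^\dagger\mathbf b_i\|^2,\qquad \bar B=\max_iB_i .$$

*Electrical Networks:* Read the gains as conductances. Then $\psi=L^\dagger(\mathbf e_u-\mathbf e_v)$ is the potential of a unit current from $u$ to $v$, and $R_{uv}=\psi_u-\psi_v$ is the effective resistance. We use these standard facts [13, Ch. 2]:

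- All entries of $\psi$ lie in $[\psi_v,\psi_u]$, and no link carries a current above one.
- $R$ is a metric. It does not increase when gains are raised or vertices are shorted together.

Since $\psi$ has zero mean, the first fact gives

$$\tfrac12R_{uv}^2\le\|\psi\|^2\le\tfrac n4R_{uv}^2. \tag{1}$$

The total effective resistance and its scale-free normalization are

$$\Xi=n\operatorname{tr}L^\dagger=\frac12\sum_{u,v}R_{uv},\qquad \chi=\frac{\Xi}{n^2\sqrt{\bar B}} .$$

The complete graph with equal gains has $\chi\approx0.71$ for large $n$.

## III. Problem Formulation

We use the model of [1]. Positions and velocities obey

$$d\mathbf x_t=\mathbf v_t\,dt,\qquad d\mathbf v_t=-L\big(\mathbf v_{t-\tau}+\beta(\mathbf x_{t-\tau}-\mathbf d)\big)dt+g\,d\boldsymbol\xi_t .$$

Here $\boldsymbol\xi$ is a standard Brownian motion in $\mathbb R^n$, $\mathbf d=(d,2d,\dots,nd)^T$, $g\ne0$, $\beta>0$, $\tau\ge0$ and $\beta\tau<1$.

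By [1, Thm. 1], the platoon is stable exactly when $\lambda_n<\Lambda_0$. For $\tau=0$ we have $\Lambda_0=\infty$. Otherwise $\Lambda_0=y\sin(y)/\tau$, where $y\in(0,\pi/2)$ solves $y\cot y=\beta\tau$. We fix a number $\Lambda\in(0,\Lambda_0)$, and allow $\Lambda=\infty$ if $\tau=0$.

**Definition 1.** A graph $\mathcal G'$ is a *reinforcement* of $\mathcal G$ if $k'_{uv}\ge k_{uv}$ for all $u,v$. It is *admissible* if $\lambda_n(\mathcal G')\le\Lambda$.

Admissibility excludes the known blow-up at the stability boundary. Primes will mark quantities of $\mathcal G'$.

Let $\sigma_i^2$ be the steady-state variance of the gap $x^{(i+1)}-x^{(i)}$. Let $\sigma_{[N]}$ be the $N$-th largest of $\sigma_1,\dots,\sigma_{n-1}$, and let $\bar\sigma=\sigma_{[1]}$. The *problem* is to find how large

$$\sigma_{[N]}^2(\mathcal G')\,/\,\bar\sigma^2(\mathcal G)$$

can be over admissible reinforcements.

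**Remark 1.** We compare with the worst original gap because it dictates the spacing $d$. A gap-by-gap comparison would also count harmless redistribution. For example, closing a unit-gain path into a cycle raises $B_1$ from $(n-1)/n$ to $(n^2-1)/(12n)$, but lowers $\bar B$.

## IV. Solution Statistics

By [1, Thm. 2], each steady-state gap is normal with mean $d$ and variance

$$\sigma_i^2=g^2\sum_{j=2}^n(\mathbf b_i^T\mathbf q_j)^2F(\lambda_j),\qquad F(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\lambda(\beta+\mathrm j\omega)-\omega^2e^{\mathrm j\omega\tau}|^2}. \tag{2}$$

**Lemma 1.** *The function $\rho(\lambda)=2\beta\lambda^2F(\lambda)$ is positive and continuous on $(0,\Lambda_0)$, and tends to $1/(1-\beta\tau)$ as $\lambda\to0$. If $\tau=0$, then $\rho\equiv1$.*

Let $\rho_-$ and $\rho_+$ be the infimum and supremum of $\rho$ over the admissible eigenvalues $0<\lambda\le\Lambda$. Every graph with $\lambda_n\le\Lambda$ satisfies

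$$\rho_-B_i\le\frac{2\beta}{g^2}\,\sigma_i^2\le\rho_+B_i. \tag{3}$$

The constant $K=\rho_+/\rho_-$ is finite and depends only on $\beta,\tau,\Lambda$. It equals one when $\tau=0$.

Our benchmark is the complete graph whose nonzero eigenvalues all equal a number $\lambda\in(0,\Lambda)$. Each of its gaps has variance

$$\sigma_{\rm c}^2=2g^2F(\lambda).$$

For $\tau>0$, the hard limit $\sigma^*$ of [1, Lemma 2] is the minimum of $\sigma_{\rm c}$ over $\lambda$ and $\beta$. It is reached at $(\lambda\tau,\beta\tau)\approx(1.111,0.220)$, and no graph has a gap with $\sigma_i<\sigma^*$.

## V. Fundamental Limits on the Harm of Reinforcement

**Theorem 1.** *Every graph satisfies $\chi\le\sqrt{n/6}$. If $\mathcal G'$ is an admissible reinforcement of $\mathcal G$, then for $1\le N\le n-1$,*

$$\frac{\sigma_{[N]}^2(\mathcal G')}{\bar\sigma^2(\mathcal G)}\le Kn\,\min\left\{\frac12,\ 24\Big(\frac{\chi(\mathcal G)}N\Big)^{2/3}\right\}.$$

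*In particular, this ratio is at most $K\min\{n/2,\ 14(n^2/N)^{2/3}\}$.*

The first term in the minimum follows at once from (1). The second is the substance of the theorem. It shows that a large amplification cannot be shared by many gaps.

The exponent arises as follows. Take $\bar B=1$ and send a unit current through $\mathcal G'$. The bound on the *original* variances allows only $O(h^{-2})$ gaps to span a given voltage band of height $h$. There are at most $R_{uv}/h$ disjoint bands. Hence $O(R_{uv}h^{-3})$ gaps carry a voltage of order $h$ or more, and the variances are averages of squares of these voltages.

## VI. Platoons That Attain the Limits

**Theorem 2.** *Fix $\lambda\in(0,\Lambda)$ and $\delta>0$. There are $c_0>0$ and $n_0$, depending only on $\beta,\tau,\Lambda,\lambda,\delta$, with the following property. For every even $n\ge n_0$, every $1\le N\le n-1$ and every $1\le r\le\sqrt n$, there are a graph $\mathcal G$ and an admissible reinforcement $\mathcal G'$ such that:*

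*(i) $|\sigma_i(\mathcal G)/\sigma_{\rm c}-1|\le\delta$ for all $i$, $\ \Xi(\mathcal G)\le(1+\delta r)\,n(n-1)/\lambda$, and $\chi(\mathcal G)\le r$;*

*(ii) $\mathcal G'$ differs from $\mathcal G$ only on a matching, where each gain is raised by at most $\delta\lambda$;*

*(iii) the amplification satisfies*

$$\frac{\sigma_{[N]}^2(\mathcal G')}{\bar\sigma^2(\mathcal G)}\ge c_0\,n\,\min\left\{1,\Big(\frac rN\Big)^{2/3}\right\}.$$

For large even $n$, Theorems 1 and 2 identify the worst-case order over graphs with $\chi\le r$. The extreme cases are as follows.

| Original graph | Worst gap | $N$ gaps | Every gap |
|---|---|---|---|
| $\chi\le1$ | $n$ | $n/N^{2/3}$ | $n^{1/3}$ |
| unrestricted | $n$ | $\min\{n,(n^2/N)^{2/3}\}$ | $n^{2/3}$ |

Suppose $\tau>0$, with $\beta$ and $\lambda$ at their optimal values and $\lambda<\Lambda<\Lambda_0$. Then every gap of $\mathcal G$ is within a factor $1+\delta$ of the hard limit $\sigma^*$. For $r=1$, the total resistance is also at most $1+\delta$ times that of the optimal complete graph. Neither criterion of [1] can then tell $\mathcal G$ from the optimum. Nevertheless, a change of norm at most $2\delta\lambda$ in $L$ can multiply every gap variance by order $n^{1/3}$.

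For the worst gap, two links suffice and the constant is explicit.

**Theorem 3.** *Fix $\lambda\in(0,\Lambda)$. For large $n$ there are graphs $\mathcal G_n$ with $\max_i|\sigma_i(\mathcal G_n)/\sigma_{\rm c}-1|\to0$, and admissible reinforcements $\mathcal G_n'$ that raise two gains by $o(1)$, such that*

$$\frac{\bar\sigma^2(\mathcal G_n')}{\bar\sigma^2(\mathcal G_n)}\ge\frac{(1-o(1))\,n}{2(1-\beta\tau)\rho(\lambda)} .$$

*For $\tau=0$, the supremum of $\bar\sigma^2(\mathcal G')/\bar\sigma^2(\mathcal G)$ over all reinforcements on $n$ vehicles is therefore $(\frac12+o(1))n$.*

With the numerical optimum reported in [1], the delayed factor is about $0.29\,n$.

**Remark 2.** Without delay, multiplying all gains by a common factor above one does lower every $\sigma_i$. The remark in [1] is correct in that sense, but fails for added links. No theorem of [1] is contradicted.

## VII. Risk of Multiple Systemic Events

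Fix a confidence level $\varepsilon<1/2$ and let $\kappa_\varepsilon=\operatorname{erf}^{-1}(1-2\varepsilon)$. By [1, Thm. 3], the collision risk of gap $i$ is infinite exactly when $\sigma_i\ge d/(\sqrt2\kappa_\varepsilon)$. Equivalently, the gap is nonpositive with probability at least $\varepsilon$. Define the *spacing margin* of the original design by

$$\mu=\frac{d}{\sqrt2\,\kappa_\varepsilon\,\bar\sigma(\mathcal G)} .$$

If the alarm parameter of [1] is $c>1$, all collision risks of $\mathcal G$ are zero once $\mu\ge c/(c-1)$.

**Corollary 1.** *After any admissible reinforcement, at most $(24Kn)^{3/2}\chi(\mathcal G)/\mu^3$ gaps have infinite collision risk, and none does if $\mu^2>Kn/2$.*

*Conversely, let $n$, $r$ and $c_0$ be as in Theorem 2, and let $\mu^2\le c_0n$. Some platoon with $\chi\le r$ and margin $\mu$ has an admissible reinforcement in which at least*

$$\min\big\{n-1,\ \lfloor(c_0n)^{3/2}r/\mu^3\rfloor\big\}$$

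*gaps have infinite collision risk.*

Over all graphs, a margin of order $n^{1/3}$ is thus needed before even one gap is guaranteed to survive an upgrade. A margin of order $n^{1/2}$ is needed to protect them all. Between these two scales, the worst-case number of failing gaps has order $n^2/\mu^3$.

For detachment at distance $ad$, the same statements hold with $(a-1)d$ in place of $d$.

## VIII. Examples of Communication Topologies

### A. The Complete Graph and the Path Graph

Every reinforcement satisfies $B_i'\le R_{i,i+1}/\lambda_2$, because $(L'^\dagger)^2\preceq L'^\dagger/\lambda_2\preceq L^\dagger/\lambda_2$. For the complete graph with equal gains, this bound equals $B_i$.

For the path with equal gains $k$ and even $n$, inequality (1) gives $B_i'\le n/(4k^2)=\bar B$.

In both cases an admissible reinforcement multiplies $\bar\sigma^2$ by at most $K$. Without delay it cannot increase $\bar\sigma^2$ at all, so these two standard examples conceal the effect.

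### B. The $p$-Cycle Graph

Here each vehicle is linked, with gain $k$, to its $p$ nearest neighbors on either side of a ring.

**Proposition 1.** *Let $n$ be even and large, $n^{1/4}\le p\le n^{1/3}$, and $(4p+2)k\le\Lambda$. Adding the single link $\{1,1+n/2\}$ with gain $k$ gives*

$$\sigma_1^2(\mathcal G')\ge c_1\,(n/K)\,\bar\sigma^2(\mathcal G),$$

*where $c_1>0$ is an absolute constant.*

One ordinary link in a standard topology therefore causes the largest possible order of amplification.

### C. A Small Tree

Let $\tau=0$ and $n=23$. Join vehicles $1,\dots,11,14,\dots,23$ in a path with gains $3$. Attach each of $12$ and $13$ to vehicle $11$ with gain $1$. Then $B_{11}=22/23$, $B_{12}=2$, $B_{13}=388/207$, and all other $B_i$ are at most $23/36$.

Add the links $\{5,12\}$ and $\{13,19\}$ with gain $1$. The potential $L'^\dagger\mathbf b_{12}$ equals $0$ at vehicle $11$, $\frac34$ at $13$, $\frac1{12},\dots,\frac6{12}$ at $14,\dots,19$, and $\frac12$ at $20,\dots,23$. It takes the opposite values on the mirror side. Hence $B'_{12}=79/18$, and the worst variance more than doubles.

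## IX. Discussion

A reinforcement lowers no Laplacian eigenvalue and raises no effective resistance, so these indicators do not reveal the harm. A new link can couple one gap to a slow deformation of the entire platoon, which the original graph left almost invisible in that gap. Read backwards, Theorem 1 also limits how much risk can be removed by pruning links.

Several restrictions remain. Apart from Theorem 3 with $\tau=0$, our bounds match only up to constants. The graphs of Theorems 2 and 3 have all gains positive, and the graph that amplifies every gap is built on a ring. We have not determined the worst case under a fixed bound on degree or communication range. Directed links and heterogeneous delays are also outside our analysis.

## Appendix A: Graphs Built From a Core

In this appendix, and in the proofs of Theorems 2 and 3, the unit of time is chosen so that $\lambda=1<\Lambda$. This changes no variance ratio.

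The delay forbids large gains in $L$. We therefore design a network $M$ with unrestricted conductances, the *core*, and attach each vehicle to its own core vertex through a unit resistor. Eliminating the core leaves the following Laplacian.

**Lemma 2.** *Let $M$ be the Laplacian of a connected graph, and put $L=I-(I+M)^{-1}$.*

*(i) $L$ is the Laplacian of a connected graph with $\lambda_n<1$, and $L^\dagger=I+M^\dagger$ on $\mathbb 1^\perp$.*

*(ii) For each $\delta>0$ there is $\eta_0>0$, independent of $n$ and $M$, such that $\|M^\dagger\mathbf b_i\|\le\eta_0$ implies $|\sigma_i/\sigma_{\rm c}-1|\le\delta$.*

*(iii) Let $A$ be the Laplacian of a matching with unit gains, and let $0<\gamma\le1/4$. Put $w=\gamma/(1-2\gamma)\le2\gamma$, $E=I-\gamma A$ and $L'=L+wA$. For $\mathbf f\perp\mathbb 1$,*

$$L'^\dagger\mathbf f=E(\mathbf f+\mathbf z),\qquad\text{where }\ \mathbf z=(M+\gamma A)^\dagger E\mathbf f. \tag{4}$$

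*Proof.* (i) The matrix $I+M$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. The inverse also has unit row sums. Thus $L$ is a Laplacian. An eigenvalue $s$ of $M$ becomes $s/(1+s)$, which gives the other claims.

(ii) Put $H(t)=\sqrt{F(1/(1+t))}$ for $t\ge0$. By (2) and (i),

$$\sigma_i=|g|\,\|H(M^\dagger)\mathbf b_i\|,\qquad \sigma_{\rm c}=|g|\,H(0)\|\mathbf b_i\|.$$

By Lemma 1, $H$ is continuous and grows at most linearly. Hence $|H(t)-H(0)|\le\frac\delta2H(0)+C_\delta t$ for some $C_\delta$. The spectral theorem gives $|\sigma_i-\sigma_{\rm c}|\le\frac\delta2\sigma_{\rm c}+|g|C_\delta\|M^\dagger\mathbf b_i\|$.

(iii) Since $A^2=2A$, we have $(I+wA)E=I$. Let $\mathbf y=E(\mathbf f+\mathbf z)$, which is orthogonal to $\mathbb 1$. From $M\mathbf z=E\mathbf f-\gamma A\mathbf z$ we get $(I+M)\mathbf z=\mathbf y$, so $L\mathbf y=\mathbf y-\mathbf z$. Therefore $L'\mathbf y=(I+wA)\mathbf y-\mathbf z=\mathbf f$. ∎

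## Appendix B: Proofs

### Proof of Lemma 1

On compact subsets of $(0,\Lambda_0)$, stability keeps the denominator in (2) away from zero, and it grows like $\omega^4$. This gives continuity and positivity. For $\tau=0$, $F(\lambda)$ is the stationary variance of $\ddot z+\lambda\dot z+\lambda\beta z=\dot\xi$, namely $1/(2\beta\lambda^2)$.

For the limit, the integrand is even, so we integrate over $\omega>0$. Fix a small $\zeta>0$. Put $\omega_0=\sqrt{\lambda\beta}$ and $J=[(1-\zeta)\omega_0,(1+\zeta)\omega_0]$.

Outside $J$, the modulus in (2) is at least $|\omega^2-\lambda\beta|-\lambda\omega$. For small $\lambda$ this exceeds $c_\zeta(\omega^2+\lambda)$, with $c_\zeta>0$. That region contributes $O(\lambda^{-3/2})$.

On $J$, the real part $\lambda\beta-\omega^2\cos\omega\tau$ has derivative $-2\omega_0(1+O(\zeta)+o(1))$. It sweeps an interval that extends to a distance of order $\lambda$ on both sides of zero. The imaginary part is

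$$\omega(\lambda-\omega\sin\omega\tau)=\omega_0\lambda(1-\beta\tau)(1+O(\zeta)+o(1)),$$

which has order $\lambda^{3/2}$. Using the real part as the variable of integration, the integral over $J$ is

$$\frac{\pi\,(1+O(\zeta)+o(1))}{2\omega_0^2\lambda(1-\beta\tau)} .$$

Divide by $\pi$, let $\lambda\to0$, and then let $\zeta\to0$. ∎

### Proof of Theorem 1

Let $D$ be the matrix with rows $\mathbf b_i^T$. Then $D^TD$ is the Laplacian of the unit path, so $\|D\|\le2$ and $\|D^\dagger\|_F^2=(n^2-1)/6$. Since $L^\dagger=D^\dagger DL^\dagger$,

$$\operatorname{tr}L^\dagger\le\|D^\dagger\|_F\|DL^\dagger\|_F\le\frac n{\sqrt6}\sqrt{n\bar B}.$$

This proves $\chi\le\sqrt{n/6}$.

By (3), it suffices to prove the main bound with $B_i$ in place of $\sigma_i^2$ and with $K=1$. The first term follows from (1):

$$B_i'\le\tfrac n4R_{i,i+1}'^2\le\tfrac n4R_{i,i+1}^2\le\tfrac n2B_i .$$

For the second term we proceed in three steps.

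*Step 1: an inequality for the original graph.* Let $S$ be a set of gaps, and let $D_S$ consist of the corresponding rows of $D$. Then

$$\|D_SL^\dagger D_S^T\|\le\|D_S\|\,\|L^\dagger D_S^T\|_F\le2\sqrt{|S|\bar B}.$$

For any vector $\phi$ we have $D_S\phi=D_S(L^\dagger)^{1/2}L^{1/2}\phi$. Hence

$$\sum_{i\in S}(\mathbf b_i^T\phi)^2\le2\sqrt{|S|\bar B}\ \phi^TL\phi. \tag{5}$$

*Step 2: voltages in the reinforced graph.* Fix $u\ne v$ and let $\psi^{uv}=L'^\dagger(\mathbf e_u-\mathbf e_v)$, abbreviated $\psi$. For a band $[t,t+h]$, define $\phi=\min\{\max\{\psi,t\},t+h\}$ entrywise. This clipping is nondecreasing and 1-Lipschitz. Comparing link by link gives

$$\phi^TL\phi\le\phi^TL'\phi\le\phi^TL'\psi=\phi_u-\phi_v\le h .$$

Say that gap $i$ *spans* the band if the band lies between $\psi_i$ and $\psi_{i+1}$. In that case $|\mathbf b_i^T\phi|=h$. Applying (5) to the set $S$ of spanning gaps gives $|S|h^2\le2\sqrt{|S|\bar B}\,h$, that is,

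$$|S|\le4\bar B/h^2 .$$

Starting from $\psi_v$, place consecutive bands of height $h$ inside $[\psi_v,\psi_u]$. At most $R'_{uv}/h\le R_{uv}/h$ of them fit. Every gap with $|\mathbf b_i^T\psi|\ge2h$ spans one of them. Setting $y=2h$, we obtain

$$\#\{i:|\mathbf b_i^T\psi^{uv}|\ge y\}\le\frac{32\bar BR_{uv}}{y^3}\qquad\text{for all }y>0 .$$

So the $l$-th largest of these voltages is at most $(32\bar BR_{uv}/l)^{1/3}$. For any set $S$ of $N$ gaps, the bound $\sum_{l\le N}l^{-2/3}\le3N^{1/3}$ now gives

$$\sum_{i\in S}(\mathbf b_i^T\psi^{uv})^2\le3N^{1/3}(32\bar BR_{uv})^{2/3}. \tag{6}$$

*Step 3: averaging.* The vector $L'^\dagger\mathbf b_i$ has zero mean and $L'^\dagger$ is symmetric. Therefore

$$B_i'=\frac1{2n}\sum_{u,v}(\mathbf b_i^T\psi^{uv})^2 ,$$

an identity that appears for links in [9, Thm. 4.1]. The mean of $R_{uv}$ over the $n^2$ ordered pairs is $2\Xi/n^2$. By (6) and the concavity of $t^{2/3}$,

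$$\frac1N\sum_{i\in S}B_i'\le\frac{3n}{2N^{2/3}}\Big(\frac{64\bar B\,\Xi}{n^2}\Big)^{2/3}=24\,n\bar B\Big(\frac\chi N\Big)^{2/3}.$$

Take for $S$ the $N$ gaps of largest variance in $\mathcal G'$. The last claim of the theorem follows from $24\cdot6^{-1/3}<14$. ∎

### Proof of Theorem 2

We may assume $\delta\le\min\{1/4,(\Lambda-1)/2\}$. Put $\alpha=n/r$, so that $\sqrt n\le\alpha\le n$. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $n,N,r$.

In each of two cases we construct a Laplacian $M_0$ such that

$$\|M_0^\dagger\mathbf b_i\|\le C_0\ \text{ for all } i,\qquad\text{and all resistances of }M_0\text{ are at most }C_0r, \tag{7}$$

where $C_0$ is an absolute constant. Let $\eta=\min\{\eta_0,2\delta\}/C_0$, and let $\mathcal G$ be the graph of Lemma 2 with core $M=M_0/\eta$.

Lemma 2(ii) then gives the variance claim in (i). Lemma 2(i) gives $\bar B\ge2$ and

$$\Xi=n(n-1)+n\operatorname{tr}M^\dagger\le(1+\delta r)\,n(n-1).$$

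Hence $\chi\le(1+\delta r)/\sqrt2\le r$, which completes (i).

We will take $L'=L+wA$, where $A$ is the Laplacian of a matching and $w\le\delta$. This gives (ii), and it is admissible because $\lambda_n'\le1+2\delta\le\Lambda$. By (3), it remains to find $N$ gaps with

$$B_i'\gtrsim n\min\{1,(r/N)^{2/3}\}. \tag{8}$$

**Case A: $N\le n/10^4$. A chain of balanced bridges.** Let

$$m=\max\Big\{256,\ \big\lceil4/(\eta\delta)^2\big\rceil,\ \big\lceil(32N/r)^{2/3}\big\rceil\Big\},\qquad \ell=2m+\lceil\alpha/\sqrt m\rceil .$$

For large $n$,

$$m^{3/2}\le\alpha/100. \tag{9}$$

Indeed, either $m$ is one of the first two constants, or $m^{3/2}\le33N/r$.

A *cell* consists of two paths:

- a spine $p_0,p_1,\dots,p_\ell$ with conductances $\alpha$;
- a side path $s_0,s_1,\dots,s_m$ with conductances $m^{3/2}$, where $s_0=p_0$ and $s_m=p_m$.

Its vertices are labeled in the order

$$p_0,\ s_1,\ p_1,\ s_2,\ p_2,\ \dots,\ s_{m-1},\ p_{m-1},\ p_m,\ p_{m+1},\ \dots,\ p_\ell .$$

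By (9), a cell has at most $2\alpha/\sqrt m$ vertices. Chain as many cells as fit, identifying $p_\ell$ of each cell with $p_0$ of the next. Use the leftover vertices to prolong the spine. This defines $M_0$.

*Verification of (7).* Every side vertex is within resistance $m^{-1/2}$ of the spine. So all resistances are at most $n/\alpha+2m^{-1/2}\le3r$.

A gap that does not lie within one of the cycles is a spine link of resistance $1/\alpha$. For it, (1) gives $\|M_0^\dagger\mathbf b_i\|^2\le n/(4\alpha^2)\le1/4$.

Now suppose both vehicles of gap $i$ lie on the cycle of a cell, and put $\phi=M_0^\dagger\mathbf b_i$. Off that cycle, $\phi$ takes only the values $\phi(p_0)$ and $\phi(p_m)$. A unit current from $p_m$ to $p_0$ puts $p_j$ and $s_j$ at the same potential $j/(\alpha+m^{3/2})$, measured from $p_0$. Its voltage across gap $i$ is therefore at most $1/\alpha$. By the symmetry of $M_0^\dagger$,

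$$|\phi(p_m)-\phi(p_0)|\le1/\alpha .$$

The oscillation of $\phi$ is the resistance across gap $i$, which is at most $m^{-1/2}+m/\alpha\le2m^{-1/2}$. The cycle has $2m$ vertices and $\phi$ has zero mean. Thus

$$\|\phi\|^2\le\sum_v\big(\phi(v)-\phi(p_0)\big)^2\le\frac n{\alpha^2}+2m\cdot\frac4m\le9 .$$

*The reinforcement.* In every cell, match $s_j$ with $p_{\ell-j}$ for $1\le j\le m-1$. Apply Lemma 2(iii) with $\gamma=m^{-1/2}/\eta\le\delta/2$, so that $w\le\delta$. Then

$$M+\gamma A=(M_0+m^{-1/2}A)/\eta .$$

Consider one cell of $M_0+m^{-1/2}A$. Let $\psi$ be the potential of a unit current from $p_\ell$ to $p_0$, normalized by $\psi(p_0)=0$.

Short together all $p_j$ and $s_j$ with $j\le m$. Also short together $p_{\ell-m},\dots,p_\ell$. The remaining spine has conductance at most $\sqrt m$, and so does the matching. Hence $\psi(p_\ell)\ge1/(2\sqrt m)$. No link carries a current above one, so (9) gives

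$$0\le\psi(p_j)\le\frac1{100\sqrt m},\qquad \psi(p_{\ell-j})\ge\frac1{4\sqrt m}\qquad(0\le j\le m). \tag{10}$$

For $y_j=\psi(s_j)$, Kirchhoff's law reads

$$m^2(2y_j-y_{j-1}-y_{j+1})+y_j=\psi(p_{\ell-j})\ge\frac1{4\sqrt m}\qquad(1\le j\le m-1),$$

with $y_0,y_m\ge0$. The sequence $j(m-j)/(9m^{5/2})$ vanishes at both ends, and it makes the left side at most $1/(4\sqrt m)$. By the maximum principle it lies below $y_j$. Therefore

$$\psi(s_j)\ge\frac1{48\sqrt m}\qquad\text{for }m/4\le j\le3m/4. \tag{11}$$

For these $j$, the vertex $p_j$ is unmatched, and $(E\psi)(s_j)$ is a convex combination of $\psi(s_j)$ and $\psi(p_{\ell-j})$. By (10) and (11),

$$(E\psi)(s_j)-(E\psi)(p_j)\ge\frac1{100\sqrt m}. \tag{12}$$

*From voltages to variances.* Put $n_1=\lfloor n/4\rfloor$. Let $\mathbf f$ equal $-1$ on the first $n_1$ vehicles, $+1$ on the last $n_1$, and $0$ elsewhere. The number of cells on which $\mathbf f$ vanishes is at least

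$$\frac{n/2}{2\alpha/\sqrt m}-2=\frac{r\sqrt m}4-2\ge\frac{r\sqrt m}8 .$$

The matching joins only interior vertices of the same cell. So on each of these cells $E\mathbf f$ vanishes, and its entries beyond the cell sum to $n_1$. In (4), a current $n_1$ therefore passes through the cell from $p_\ell$ to $p_0$. On that cell, $L'^\dagger\mathbf f$ equals $\eta n_1E\psi$ plus a constant.

For each gap $i=(s_j,p_j)$ covered by (12), the Cauchy–Schwarz inequality gives

$$B_i'\ge\frac{(\mathbf b_i^TL'^\dagger\mathbf f)^2}{\|\mathbf f\|^2}\ge\frac{\eta^2n_1}{2\cdot10^4\,m}.$$

Each such cell has at least $m/4$ of these gaps. Their total number is at least $rm^{3/2}/32\ge N$. Since $m\lesssim\max\{1,(N/r)^{2/3}\}$, this proves (8).

**Case B: $N>n/10^4$. A circular ladder.** Label the vehicles modulo $n$. Let $M_0$ have links $\{l,l+2\}$ of conductance $\alpha$ and links $\{l,l+1\}$ of conductance $\alpha^{-1/3}$. Its eigenvalue at the frequency $\theta\in(2\pi/n)\mathbb Z$, taken modulo $2\pi$, is

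$$\nu_0(\theta)=4\sin^2(\theta/2)\,\big(4\alpha\cos^2(\theta/2)+\alpha^{-1/3}\big).$$

*Verification of (7).* We have

$$\|M_0^\dagger\mathbf b_i\|^2=\frac1n\sum_{\theta\ne0}\frac{4\sin^2(\theta/2)}{\nu_0(\theta)^2}.$$

For $|\theta|\le\pi/2$, the summand is $O(\alpha^{-2}\theta^{-2})$. These frequencies contribute $O(n/\alpha^2)=O(1)$. For $|\theta-\pi|<\pi/2$, the summand is $O\big((\alpha(\theta-\pi)^2+\alpha^{-1/3})^{-2}\big)$. These frequencies contribute at most an absolute constant times

$$\frac{\alpha^{2/3}}n+\int_{\mathbb R}\frac{dt}{(\alpha t^2+\alpha^{-1/3})^2}\le1+\frac\pi2 .$$

Vehicles of equal parity are within resistance $n/\alpha=r$ of each other. Consecutive vehicles are within resistance $O(1)$, by (1). This proves (7). The matrix $L$ is circulant, with eigenvalues $\nu=\nu_0/(\eta+\nu_0)$.

*The reinforcement.* Choose an odd integer $\ell$ with $\alpha^{2/3}\le\ell<\alpha^{2/3}+2$. Match every even $l$ with $l+\ell$, and take $w=\alpha^{-1/3}$. For large $n$ we have $w\le\delta$.

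Fix $\theta=2\pi/n$, and define $\mathbf u,\mathbf v\perp\mathbb 1$ by $u_l=e^{\mathrm j\theta l}$ and $v_l=(-1)^lu_l$. Evaluating at even and odd vertices gives

$$L'\mathbf u=X\mathbf u-\mathrm jZ\mathbf v,\qquad L'\mathbf v=Y\mathbf v+\mathrm jZ\mathbf u,$$

where

$$X=\nu(\theta)+w(1-\cos\ell\theta),\qquad Y=\nu(\theta+\pi)+w(1+\cos\ell\theta),\qquad Z=w\sin\ell\theta .$$

Since $L'$ is positive definite on $\mathbb 1^\perp$, we have $XY-Z^2>0$ and

$$L'^\dagger\mathbf u=\frac{Y\mathbf u+\mathrm jZ\mathbf v}{XY-Z^2}.$$

Uniformly in $r$, we have $\ell\to\infty$, $\ell\theta\to0$, $w\ell^2\lesssim\alpha$ and $\alpha\theta^2\lesssim w$. Consequently

$$X\lesssim\alpha\theta^2,\qquad Y\lesssim w,\qquad Z\gtrsim w\ell\theta .$$

For every gap, $|\mathbf b_i^T\mathbf u|\le\theta$ and $|\mathbf b_i^T\mathbf v|\ge1$. So for large $n$,

$$|\mathbf b_i^TL'^\dagger\mathbf u|\ge\frac{Z-Y\theta}{XY}\gtrsim\frac{\ell}{\alpha\theta}.$$

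Since $\|\mathbf u\|^2=n$, every gap satisfies

$$B_i'\gtrsim n\ell^2/\alpha^2\ge n(r/n)^{2/3}.$$

This implies (8), because $N>n/10^4$. ∎

### Proof of Theorem 3

Take the core $M=n^{2/3}D^TD$, a path. By (1), $\|M^\dagger\mathbf b_i\|^2\le n^{-1/3}/4$ for all $i$. Lemma 2(ii) then gives $\sigma_i(\mathcal G_n)\to\sigma_{\rm c}$ uniformly.

Let $i=\lfloor n/2\rfloor$, $\ell=\lfloor n^{5/6}\rfloor$ and $\gamma=n^{-1/12}$. Apply Lemma 2(iii) to the two links $\{i-\ell,i\}$ and $\{i+1,i+1+\ell\}$. The reinforcement is admissible for large $n$, and

$$E\mathbf b_i=\mathbf b_i+\gamma(\mathbf e_i-\mathbf e_{i-\ell})+\gamma(\mathbf e_{i+1+\ell}-\mathbf e_{i+1}).$$

The network $M+\gamma A$ is a series connection of a tail, a cycle, the link $\{i,i+1\}$, a second cycle and a second tail. The potential $\mathbf z$ in (4), with $\mathbf f=\mathbf b_i$, is constant on each tail. It rises by $n^{-2/3}$ across the middle link. Along each cycle it rises linearly, by a total of

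$$\frac{\gamma}{\gamma+n^{2/3}/\ell}\to1 .$$

Each tail has $(\frac12-o(1))n$ vertices, and $\mathbf z$ has zero mean. Hence $\|\mathbf z\|^2=(1+o(1))n$. The vector $L'^\dagger\mathbf b_i$ differs from $\mathbf z$ in at most four entries, each by $O(1)$. So $B_i'=(1+o(1))n$.

For any fixed $\zeta>0$, the eigenvalues above $\zeta$ contribute at most $2/\zeta^2$ to $B_i'$. By (2) and Lemma 1,

$$\sigma_i^2(\mathcal G_n')=\frac{(1+o(1))\,g^2n}{2\beta(1-\beta\tau)} .$$

Divide by $\sigma_{\rm c}^2=g^2\rho(1)/\beta$. For $\tau=0$, Theorem 1 with $\Lambda=\infty$ gives the matching upper bound $n/2$. ∎

### Proof of Corollary 1

At least $N$ gaps have infinite risk exactly when $\sigma_{[N]}^2(\mathcal G')\ge\mu^2\bar\sigma^2(\mathcal G)$. The upper bounds follow by solving Theorem 1 for $N$.

For the converse, apply Theorem 2 with $N$ equal to the stated number, and choose $d$ so that the margin is $\mu$. Then $N\ge1$ and $c_0n\min\{1,(r/N)^{2/3}\}\ge\mu^2$. ∎

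### Proof of Proposition 1

The reinforcement is admissible because $\lambda_n'\le(4p+2)k$. Ratios of the $B_i$ do not depend on $k$, so we compute with $k=1$. All implied constants below are absolute.

The eigenvalues of $L$ are $\nu(\theta)=\sum_{l=1}^p(2-2\cos l\theta)\le4p$, where $\theta\in(2\pi/n)\mathbb Z$ and $|\theta|\le\pi$. If $p|\theta|\le\pi$, then $\nu(\theta)$ has order $p^3\theta^2$. Otherwise, summing the cosines gives $\nu(\theta)\ge2p+1-\pi/|\theta|\ge p$. Using $n\le p^4$,

$$\bar B=\frac1n\sum_{\theta\ne0}\frac{2-2\cos\theta}{\nu(\theta)^2}\lesssim\frac n{p^6}+\frac1{p^2}\lesssim\frac1{p^2}.$$

Let $\mathbf y=\mathbf e_1-\mathbf e_{1+n/2}$. Its Fourier coefficients have modulus $2/\sqrt n$ at the odd multiples of $2\pi/n$, and vanish at the even multiples. Write $\sum'$ for a sum over the odd multiples, and note that $\sum'\cos\theta=0$. Then

$$\mathbf y^TL^\dagger\mathbf y=\frac4n{\sum}'\frac1{\nu(\theta)}\lesssim\frac n{p^3},\qquad \|L^\dagger\mathbf y\|\ge\frac2{\sqrt n\,\nu(2\pi/n)}\gtrsim\frac{n^{3/2}}{p^3},$$

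$$|\mathbf y^TL^\dagger\mathbf b_1|=\frac2n{\sum}'\frac{1-\cos\theta}{\nu(\theta)}\ge\frac1{4p}.$$

The Sherman–Morrison formula gives

$$L'^\dagger\mathbf b_1=L^\dagger\mathbf b_1-\frac{\mathbf y^TL^\dagger\mathbf b_1}{1+\mathbf y^TL^\dagger\mathbf y}\,L^\dagger\mathbf y .$$

The first term has norm $O(1/p)$. Since $n/p^3\ge1$, the second has norm $\gtrsim\sqrt n/p$. Hence $B_1'\gtrsim n\bar B$ for large $n$, and (3) completes the proof. ∎
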